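# Testing uniformity on high-dimensional spheres: A short proof of the detection threshold of the Bingham test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting, Paindaveine and Verdebout (*Ann. Inst. Henri Poincaré Probab. Stat.* **58** (2022) 567–602) determined which rotationally symmetric alternatives the Bingham test of uniformity detects when the dimension grows with the sample size. We give a short, self-contained proof of their main theorem. An algebraic identity writes the test statistic as its analogue for a uniform sample on the equator, plus a constant, plus a remainder that is controlled by its second moment. The uniform case is then settled by removing a single observation. No martingale or U-statistic central limit theorem is used. The argument also shows that the eighth-moment assumption of the original theorem can be dropped.

*MSC2020 subject classifications:* Primary 62H11; secondary 60F05, 62E20

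*Keywords:* Bingham test; Directional statistics; High-dimensional statistics; Rotational symmetry; Stein–Tikhomirov method

## 1. Introduction

Let $\mathbf X_{n1},\dots,\mathbf X_{nn}$ be a random sample on the unit sphere $\mathcal S^{p_n-1}$ of $\mathbb R^{p_n}$, where $p_n\to\infty$ at an arbitrary rate. The problem is to test whether the sampled distribution is uniform. When the observations represent axes, the standard solution is the Bingham [1] test, which rejects uniformity for large values of

$$
Q_n^{\rm St}:=\frac{p_n}{n}\sum_{1\le i<j\le n}\Big\{(\mathbf X_{ni}'\mathbf X_{nj})^2-\frac1{p_n}\Big\}. \tag{1}
$$

(Standardizing the classical chi-square form of the statistic gives (1) multiplied by $\sqrt{(p_n+2)/(p_n-1)}$. This factor affects none of the limits below.)

The null behaviour of (1) is well understood. Paindaveine and Verdebout [11] proved that $Q_n^{\rm St}$ is asymptotically standard normal under uniformity. The same random variable arises as a centred sum of squared Gaussian sample correlations. In that form, it was studied by Schott [12], by Chang and Qi [2], who allow arbitrary growth rates, and by Chen and Shao [3], who use Stein's method of exchangeable pairs.

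The non-null behaviour was obtained by Cutting, Paindaveine and Verdebout [4]. Their main result, Theorem 3.2 of that paper, locates the detection threshold of the test in a broad class of rotationally symmetric distributions. Later work has treated Sobolev tests under Fisher–von Mises–Langevin alternatives [5], heavy-tailed alternatives [8], and a new test based on pairwise inner products [9]. To our knowledge, however, the only available proof of the theorem is the original one. It verifies the conditions of a martingale central limit theorem under the alternative. This calls for the variance of a sum of conditional variances and for fourth moments of the increments, and both computations are long. A general theorem for degenerate U-statistics, such as that of Hall [6], would also require fourth-order computations under the alternative.

The present proof needs only a second-moment bound under the alternative. It rests on two observations.

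- Under rotational symmetry, the normalized projections of the data on the equator are exactly uniform. Up to a constant and a small remainder, $Q_n^{\rm St}$ is the Bingham statistic of these projections.
- For uniform data, the conditional variance of the contribution of one observation is an affine function of the statistic computed from the others. Its concentration therefore needs no further calculation.

The tools with which we exploit these observations are classical. The remainder is handled by Hoeffding's decomposition [7]. A second-moment comparison with a statistic of equatorial projections was used by Ley, Paindaveine and Verdebout ([10], Theorem 3.3 of the arXiv version) for the Watson location test under its null hypothesis. For the uniform case, we use the leave-one-out argument of Stein [13] in the characteristic function form of Tikhomirov [14]; the closest earlier treatment of this statistic that we know of is [3].

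We first prove asymptotic normality in the uniform case (Section 2). We then reduce rotationally symmetric alternatives to that case and deduce the theorem, with one assumption fewer than in [4] (Section 3). A wrap up compares the two proofs (Section 4). Complete proofs are given in two appendices.

Throughout, $\|Y\|_2:=(\mathrm E[Y^2])^{1/2}$, and $n$ is large enough that $n\ge3$ and $p_n\ge 3$.

## 2. A central limit theorem in the uniform case

The following result is known; see [2,11]. Since it is the source of the Gaussian limits in Section 3, we prove it from first principles (see Appendix A).

**Theorem 2.1.** *Let $q_n\to\infty$ and, for each $n$, let $\mathbf S_{n1},\dots,\mathbf S_{nn}$ be independent and uniform on $\mathcal S^{q_n-1}$. Then*

$$
W_n:=\frac1n\sum_{1\le i<j\le n}\big\{q_n(\mathbf S_{ni}'\mathbf S_{nj})^2-1\big\} \tag{2}
$$

*satisfies $\mathrm E[W_n]=0$, $\|W_n\|_2\le1$, and $W_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

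## 3. Non-null results under rotational symmetry

A random unit vector $\mathbf X$ is *rotationally symmetric* about $\boldsymbol\theta\in\mathcal S^{p-1}$ if its law is invariant under all orthogonal matrices that fix $\boldsymbol\theta$. Following [4], we write $\mathrm P^{(n)}_{\boldsymbol\theta_n,F_n}$ for the hypothesis that the $\mathbf X_{ni}$ are i.i.d., rotationally symmetric about $\boldsymbol\theta_n$, and such that $u_{ni}:=\mathbf X_{ni}'\boldsymbol\theta_n$ has distribution function $F_n$. We set

$$
e_{n\ell}:=\mathrm E[u_{n1}^\ell],\qquad g_{n2}:=e_{n2}-\frac1{p_n},\qquad \xi_n:=\sqrt{np_n}\,g_{n2},\qquad \varepsilon_n:=p_ne_{n4}.
$$

Consider the tangent-normal decomposition

$$
\mathbf X_{ni}=u_{ni}\boldsymbol\theta_n+v_{ni}\mathbf S_{ni},\qquad v_{ni}:=\sqrt{1-u_{ni}^2}, \tag{3}
$$

where $\mathbf S_{ni}$ belongs to the equator, that is, to the unit sphere of $\boldsymbol\theta_n^\perp$. When $v_{ni}=0$, we take for $\mathbf S_{ni}$ an independent uniform draw from the equator. For every orthogonal $\mathbf O$ fixing $\boldsymbol\theta_n$, the pairs $(u_{ni},\mathbf S_{ni})$ and $(u_{ni},\mathbf O\mathbf S_{ni})$ have the same law. Averaging over $\mathbf O$ with respect to Haar measure shows that $\mathbf S_{ni}$ is uniform on the equator and independent of $u_{ni}$.

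Thus, whatever $F_n$ may be, Theorem 2.1 applies to the $\mathbf S_{ni}$ with $q_n=p_n-1$. The next result compares the resulting $W_n$ with the Bingham statistic (see Appendix B for a proof).

**Proposition 3.1.** *Under any $\mathrm P^{(n)}_{\boldsymbol\theta_n,F_n}$,*

$$
\frac{p_n-1}{p_n}\,Q_n^{\rm St}=W_n+\frac{n-1}{2n}\,\xi_n^2+R_n, \tag{4}
$$

*where $\mathrm E[R_n]=0$ and*

$$
\|R_n\|_2\le\varepsilon_n+(4+|\xi_n|)\sqrt{\varepsilon_n}. \tag{5}
$$

All three regimes of the main theorem can be read off from (4)–(5) (see Appendix B).

**Theorem 3.1.** *Let $p_n\to\infty$, let $\boldsymbol\theta_n\in\mathcal S^{p_n-1}$, and let $F_n$ be distribution functions on $[-1,1]$ with $e_{n4}=o(1/p_n)$. The following statements hold under $\mathrm P^{(n)}_{\boldsymbol\theta_n,F_n}$ as $n\to\infty$.*

(i) *If $\sqrt{np_n}\,g_{n2}\to0$, then $Q_n^{\rm St}\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

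(ii) *If $\sqrt{np_n}\,g_{n2}\to\xi\in\mathbb R\setminus\{0\}$, then $Q_n^{\rm St}\xrightarrow{\mathcal D}\mathcal N(\xi^2/2,1)$.*

(iii) *If $\sqrt{np_n}\,|g_{n2}|\to\infty$, then $\mathrm P^{(n)}_{\boldsymbol\theta_n,F_n}[Q_n^{\rm St}>M]\to1$ for every real $M$.*

*In case* (iii), *the assumption $e_{n4}=o(1/p_n)$ implies $e_{n4}=o(ng_{n2}^2)$, and the latter is enough.*

This is Theorem 3.2 of [4], including its refinement of (iii), but without the assumption $e_{n8}=o(n^{2/3}/p_n^2)$ made there. As in [4], the distributions need not be axial or have densities, and the growth of $p_n$ is unrestricted. The eighth-moment assumption can also be removed from Theorem 3.1 of [4], which is here a by-product rather than a step in the proof.

**Corollary 3.1.** *If $p_n\to\infty$, $e_{n4}=o(1/p_n)$ and $g_{n2}=O(1/\sqrt{np_n})$, then $(Q_n^{\rm St}-\mathrm E[Q_n^{\rm St}])/\sqrt{\mathrm{Var}[Q_n^{\rm St}]}\xrightarrow{\mathcal D}\mathcal N(0,1)$ under $\mathrm P^{(n)}_{\boldsymbol\theta_n,F_n}$.*

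## 4. Wrap up

Identity (4) explains the form of the theorem. The Gaussian fluctuation comes from the equatorial projections, whose law does not depend on the alternative. When $\varepsilon_n\to0$ and $\xi_n$ is bounded, the alternative contributes only the shift $\xi_n^2/2$ in the limit. Separating these two effects before proving a limit theorem is what removes the long computations. Table 1 lists the differences between the proofs.

**Table 1.** Ingredients of the two proofs.

| | Proof in [4] | Present proof |
|---|---|---|
| Gaussian limit | Martingale central limit theorem | One Taylor expansion of a characteristic function |
| Variance under the alternative | Computed exactly | Replaced by the bound (5) |
| Conditional variances | $n$ of them, under the alternative | One, under uniformity, given by (6) |
| Fourth moments | Martingale increments, under the alternative | One conditionally i.i.d. sum, under uniformity |
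| Moment assumptions | On $e_{n4}$ and $e_{n8}$ | On $e_{n4}$ |

## Appendix A: Proofs for Section 2

We start with two standard facts.

**Lemma A.1.** *Let $\mathbf S$ be uniform on $\mathcal S^{q-1}$.*

(i) *For any unit vector $\mathbf x$, the variable $y:=q(\mathbf x'\mathbf S)^2-1$ satisfies $\mathrm E[y]=0$, $\mathrm E[y^2]\le2$ and $\mathrm E[y^4]\le106$.*

(ii) *For any symmetric matrix $\mathbf M$ with zero trace, $\mathrm E[(\mathbf S'\mathbf M\mathbf S)^2]=2\operatorname{tr}[\mathbf M^2]/(q(q+2))$.*

**Proof of Lemma A.1.** Write $\mathbf S=\mathbf Z/\|\mathbf Z\|$, with $\mathbf Z$ standard normal in $\mathbb R^q$. Then $\|\mathbf Z\|$ is independent of $\mathbf S$, and $\mathrm E[\|\mathbf Z\|^{2k}]=q(q+2)\cdots(q+2k-2)\ge q^k$.

(i) It follows that $\mathrm E[q^k(\mathbf x'\mathbf S)^{2k}]\le\mathrm E[(\mathbf x'\mathbf Z)^{2k}]$, with equality for $k=1$. The right-hand side equals $1,3,105$ for $k=1,2,4$. Together with $y^4\le1+q^4(\mathbf x'\mathbf S)^8$, this gives the three claims.

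(ii) Diagonalizing $\mathbf M$ shows that $\mathbf Z'\mathbf M\mathbf Z$ has mean zero and variance $2\operatorname{tr}[\mathbf M^2]$. Divide by $\mathrm E[\|\mathbf Z\|^4]=q(q+2)$. $\square$

**Lemma A.2.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d., and let $h$ be a bounded symmetric kernel with $\mathrm E[h(z,\zeta_1)]=0$ for every $z$. Then, for $m\le n$, the variable $n^{-1}\sum_{i<j\le m}h(\zeta_i,\zeta_j)$ has mean zero and second moment at most $\mathrm E[h(\zeta_1,\zeta_2)^2]/2$.*

**Proof of Lemma A.2.** There are at most $n^2/2$ terms, all centred. Given two distinct pairs, some index belongs to only one of them. Integrating first over the variable with that index shows that the two terms are orthogonal. $\square$

**Proof of Theorem 2.1.** We drop the row index $n$ and put $y_{ij}:=q(\mathbf S_i'\mathbf S_j)^2-1$. Isolate the last observation by writing $W=V+D$, with

$$
V:=\frac1n\sum_{i<j<n}y_{ij},\qquad D:=\frac1n\sum_{i<n}y_{in}.
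$$

By Lemmas A.1(i) and A.2, both $W$ and $V$ have mean zero and second moment at most one.

*Moments of $D$.* Given $\mathbf S_n$, the variables $y_{in}$, $i<n$, are i.i.d. and centred. Lemma A.1(i) thus gives

$$
\mathrm E[D^4]\le\frac{106n+12n^2}{n^4}=O(n^{-2}),
$$

so that $\mathrm E|D|\to0$ and $n\,\mathrm E[|D|^3]\to0$.

Now condition instead on $\mathcal G:=\sigma(\mathbf S_1,\dots,\mathbf S_{n-1})$. By Lemma A.1(i), $\mathrm E[D\mid\mathcal G]=0$. Moreover, $D=\mathbf S_n'\mathbf M\mathbf S_n/n$, where $\mathbf M:=\sum_{i<n}(q\mathbf S_i\mathbf S_i'-\mathbf I_q)$ is $\mathcal G$-measurable and has zero trace. Since $y_{ii}=q-1$,

$$
\operatorname{tr}[\mathbf M^2]=q\sum_{i,j<n}y_{ij}=q\{(n-1)(q-1)+2nV\}.
$$

Lemma A.1(ii) therefore yields

$$
\frac n2\,\mathrm E[D^2\mid\mathcal G]=\frac{(n-1)(q-1)}{n(q+2)}+\frac{2V}{q+2}. \tag{6}
$$

As $\|V\|_2\le1$ and $q\to\infty$, the right-hand side converges to one in $L^1$.

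*The characteristic function.* Let $\varphi_n(s):=\mathrm E[e^{\mathrm isW}]$. By exchangeability, $\mathrm E[y_{ij}e^{\mathrm isW}]$ is the same for all pairs $i<j$. There are $n(n-1)/2$ pairs in $W$ and $n-1$ in $D$. Hence, uniformly for $s$ in bounded intervals,

$$
\begin{aligned}
\varphi_n'(s)=\mathrm i\,\mathrm E[We^{\mathrm isW}]
&=\frac{\mathrm in}2\,\mathrm E\big[e^{\mathrm isV}De^{\mathrm isD}\big]\\
&=\frac{\mathrm in}2\,\mathrm E\big[e^{\mathrm isV}(D+\mathrm isD^2)\big]+o(1)\\
&=-s\,\mathrm E[e^{\mathrm isV}]+o(1)\\
&=-s\,\varphi_n(s)+o(1).
\end{aligned}
$$

The second line uses $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ and $n\,\mathrm E[|D|^3]\to0$. The third follows by conditioning on $\mathcal G$ and applying (6). The fourth uses $\mathrm E|D|\to0$.

Consequently, the derivative of $s\mapsto e^{s^2/2}\varphi_n(s)$ tends to zero uniformly on bounded intervals. Since $\varphi_n(0)=1$, we obtain $\varphi_n(s)\to e^{-s^2/2}$ for every $s$, and Lévy's continuity theorem concludes the proof. $\square$

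## Appendix B: Proofs for Section 3

**Proof of Proposition 3.1.** We drop the row index $n$ and put

$$
q:=p-1,\qquad t_{ij}:=\mathbf S_i'\mathbf S_j,\qquad y_{ij}:=qt_{ij}^2-1,\qquad b_i:=u_i^2-e_2 .
$$

By (3), $\mathbf X_i'\mathbf X_j=u_iu_j+v_iv_jt_{ij}$. Since $v_i^2=1-u_i^2$, we also have

$$
qu_i^2u_j^2+v_i^2v_j^2-\frac qp=p\Big(u_i^2-\frac1p\Big)\Big(u_j^2-\frac1p\Big)=p(g_2+b_i)(g_2+b_j).
$$

Squaring the inner product therefore gives

$$
\begin{aligned}
q\Big\{(\mathbf X_i'\mathbf X_j)^2-\frac1p\Big\}
&=p(g_2+b_i)(g_2+b_j)+2q\,u_iv_iu_jv_jt_{ij}+v_i^2v_j^2y_{ij}\\
&=y_{ij}+pg_2^2+pg_2(b_i+b_j)+r_{ij},
\end{aligned}
$$

where

$$
r_{ij}:=p\,b_ib_j+2q\,u_iv_iu_jv_jt_{ij}-(1-v_i^2v_j^2)\,y_{ij}.
$$

Summing over $i<j$ and dividing by $n$, we obtain (4) with

$$
R=\frac{n-1}{n}\,pg_2\sum_{i=1}^nb_i+\frac1n\sum_{i<j}r_{ij}. \tag{7}
$$

The $b_i$ are i.i.d. and centred, with $\mathrm E[b_i^2]\le e_4$. The first term of (7) is thus centred, with $L^2$ norm at most $p|g_2|\sqrt{ne_4}=|\xi|\sqrt\varepsilon$.

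For the second term, fix $(u_i,\mathbf S_i)$ and integrate over $(u_j,\mathbf S_j)$. Each summand of $r_{ij}$ then has mean zero: $b_j$ is centred, while $t_{ij}$ and $y_{ij}$ are centred functions of $\mathbf S_j$, which is independent of $u_j$. By Lemma A.2 with $\zeta_i=(u_i,\mathbf S_i)$, the second term of (7) is centred, with $L^2$ norm at most $\|r_{12}\|_2$.

Finally, Lemma A.1(i) gives $\|t_{12}\|_2=q^{-1/2}$ and $\|y_{12}\|_2\le\sqrt2$. We also have $v_i\le1$, $\ 0\le1-v_1^2v_2^2\le u_1^2+u_2^2$, and $e_2\le\sqrt{e_4}$. The triangle inequality and independence then yield

$$
\|r_{12}\|_2\le pe_4+2\sqrt q\,e_2+2\sqrt{2e_4}\le\varepsilon+4\sqrt\varepsilon .
$$

Adding the bounds for the two terms of (7) proves (5). $\square$

**Proof of Theorem 3.1.** (i)–(ii) Here $\varepsilon_n\to0$ and $\xi_n\to\xi$, with $\xi=0$ in case (i). By (5), $\|R_n\|_2\to0$. The claim follows from (4), Theorem 2.1 and Slutsky's lemma.

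(iii) Here $|\xi_n|\to\infty$. Put $\delta_n:=\varepsilon_n/\xi_n^2=e_{n4}/(ng_{n2}^2)$. If $e_{n4}=o(1/p_n)$, then $\delta_n\to0$, and from now on we assume only that $\delta_n\to0$. By (5) and $\|W_n\|_2\le1$,

$$
\frac{\|W_n+R_n\|_2}{\xi_n^2}\le\frac1{\xi_n^2}+\delta_n+\Big(1+\frac4{|\xi_n|}\Big)\sqrt{\delta_n}\to0 .
$$

It follows from (4) that $Q_n^{\rm St}/\xi_n^2\to1/2$ in probability. Since $\xi_n^2\to\infty$, this proves the claim. $\square$

**Proof of Corollary 3.1.** By (4), the standardized statistic equals $(W_n+R_n)/\|W_n+R_n\|_2$, and (5) gives $\|R_n\|_2\to0$. The weak convergence in Theorem 2.1 implies $\liminf\|W_n\|_2\ge1$, so that $\|W_n\|_2\to1$. Slutsky's lemma completes the proof. $\square$
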